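# Global Stability and Exact Steady-State Error of Structured Adaptive Tensor Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of matrix-valued responses can be predicted by a stochastic gradient update that truncates its regression tensor to a sparse or low-rank model after every sample. The convergence of these updates has remained open. The models are nonconvex and singular, the standard tensor truncations are not exact projections, and short windows have no restricted isometry property. We analyze the updates for Tensor-on-Matrix (ToM) regression. We first prove that the Tucker and tensor train updates are globally exponentially stable under persistent excitation, with constants free of the dimensions and ranks. We then determine the steady-state error of the sparse, Tucker, tensor train and tubal updates under white inputs. For every initialization and window length, it equals $\mu\sigma_e^2N/2$ to leading order in the step size $\mu$, where $N$ is the dimension of the model. The normalized error is asymptotically $\chi^2_N$. This law also holds at singular points, which arise whenever a sparsity level or rank is overestimated, and at which constrained least squares can violate it. Finally, we obtain the exact tracking error for a drifting tensor.

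## 1 Introduction

Many data streams consist of matrices, including maps of the ionosphere, traffic flows on a city grid, and measurement records of a quantum gate. Qin and Chen [1] predict such streams with the ToM model, in which a third-order tensor maps a vector of covariates to the response. They estimate the tensor by stochastic gradient descent (SGD) on a sliding window, and show that its steady-state error is $\mu\sigma_e^2d_1d_2d_3/2$ to leading order. To remove the ambient dimension, they truncate each iterate to a structured model. Their guarantees for these models concern the global least-squares minimizer on one long window. They leave the convergence of the truncated updates open.

These updates are online forms of iterative hard thresholding (IHT) [2]. For tensors, even the batch theory is incomplete. The higher-order singular value decomposition (HOSVD) and its tensor train (TT) counterpart are only quasi-optimal, and the analysis of Rauhut, Schneider and Stojanac [3] needs an extra assumption on their accuracy along the trajectory. Guarantees for Riemannian methods [4, 5] start from a good initialization and use a restricted isometry property (RIP). In the ToM model, the RIP fails whenever the window is shorter than the input dimension [1, Proposition 1].

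Adaptive filtering and stochastic approximation offer other tools. Persistent excitation makes the unconstrained least mean squares (LMS) filter exponentially stable [6], and steady-state formulas are available for penalized sparse filters [7]. Limit laws for constrained recursions are known on smooth manifolds [8, 9]. None of these results covers the present updates, for two reasons. First, truncation can discard the same signal component at every step; Arora, Cotter and Srebro [10] exhibit this failure for streaming principal component analysis. Second, an overestimated rank makes the target a singular point of the model, where no tangent space exists and classical chi-square limits break down [11]. This leads to the following question.

> **Question:** Do the structured adaptive updates converge, and which dimension determines their error?

We answer it for each of the four single-structure updates of [1]. Our contributions are as follows.

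- *Global stability.* The Tucker and TT updates converge exponentially from every initialization, for arbitrary persistently exciting inputs (Theorem 1). No RIP, singular value gap or assumption on the truncation is needed.
- *Steady-state law.* Each dimension of the model contributes exactly $\mu\sigma_e^2/2$ to the error, at regular and singular targets alike (Theorem 2). At regular targets, the constant is the one suggested by local theory on manifolds. The global statement and the singular case are new to our knowledge.
- *Tracking.* Structure replaces the ambient dimension by $N$ in the noise term and leaves the lag term unchanged (Theorem 3).

**Notation.** We write $\mathcal X_{(k)}$ for the mode-$k$ unfolding, $\times_k$ for the mode-$k$ product, and $D=d_1d_2d_3$. A tensor is identified with its $d_1d_2\times d_3$ matrix when it is multiplied on the right. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm.

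## 2 Structured Adaptive Tensor-on-Matrix Regression Model

At time $i$ we observe an input $a_i\in\mathbb R^{d_3}$ and a vectorized response $y_i=\mathcal X_i^\star a_i+e_i\in\mathbb R^{d_1d_2}$. The target $\mathcal X_i^\star$ belongs to a model $\mathbb M$. For a window of length $d_4\ge1$, the structured update of [1] is

$$
\mathcal X_{i+1}=\mathcal P\Big(\mathcal X_i+\frac{\mu}{d_4}\sum_{k=0}^{d_4-1}(y_{i-k}-\mathcal X_ia_{i-k})a_{i-k}^\top\Big).\tag{1}
$$

The models, their truncations $\mathcal P$ [12] and their dimensions $N$ are listed below. Ties may be broken by any measurable rule.

| Model $\mathbb M$ | Truncation $\mathcal P$ | Dimension $N$ |
|---|---|---|
| Sparse: at most $s$ nonzero entries | keep the $s$ largest magnitudes | $s$ |
| Tucker: $\operatorname{rank}\mathcal X_{(k)}\le r_k$ for $k=1,2,3$ | HOSVD | $r_1r_2r_3+\sum_kr_k(d_k-r_k)$ |
| TT: $\operatorname{rank}\mathcal X_{(k)}\le r_k$ for $k=1,3$ | TT-SVD | as above, with $r_2=d_2$ |
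| Tubal: Fourier slices of rank at most $r$ | t-SVD | $d_3r(d_1+d_2-r)$ |

We assume that $1\le N<D$ and that the ranks are attainable. For Tucker and TT, this means $r_k\le\prod_{j\ne k}r_j$ whenever $r_k<d_k$. A point of $\mathbb M$ is *regular* if it attains the sparsity level or all the rank bounds that constrain it, and *singular* otherwise.

### 2.1 Global Stability

Define the window averages

$$
R_i=\frac1{d_4}\sum_{k=0}^{d_4-1}a_{i-k}a_{i-k}^\top,\qquad G_i=\frac1{d_4}\sum_{k=0}^{d_4-1}e_{i-k}a_{i-k}^\top .
$$

Our first result is deterministic.

**Theorem 1** (Global exponential stability). *Consider the Tucker or TT model with a constant target $\mathcal X^\star\in\mathbb M$. Suppose that for some $L\ge1$, $\alpha>0$ and all $i$,*

$$
\|R_i\|_{\rm op}\le b,\qquad \frac1L\sum_{j=i}^{i+L-1}R_j\succeq\alpha I,\qquad \|G_i\|\le g.
$$

*Let $0<\mu\le1/b$ and $\gamma=\mu\alpha/(4+16\mu bL^2)$. Then, for every $\mathcal X_0$ and a universal constant $C$,*

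$$
\|\mathcal X_i-\mathcal X^\star\|\le C(1+i)^2e^{-\gamma i}\|\mathcal X_0-\mathcal X^\star\|+C\mu\gamma^{-3}g .
$$

The proof is in Appendix B. It applies equally to repeated iterations on a single window, where $R_i$ is constant and $L=1$. Thus tensor IHT solves noiseless ToM regression from any starting point, for every full-rank design and without overestimating the ranks.

The mechanism is that a truncated SVD can be written as a projection on either side of an unfolding. Truncation therefore never increases the energy outside the true factor subspaces. Liberty [13] used the same one-sided property for matrix sketching.

The sparse analogue of Theorem 1 is false. Take $d_1=d_2=s=1$, $\mathcal X^\star=(1,0)$, $G_i=0$ and $R_i=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. Then $(0,1/2)$ is a fixed point for every $\mu<2/3$.

## 3 Statistical Guarantees of the Structured Adaptive Updates

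The noise term in Theorem 1 does not decrease with $\mu$, so it cannot show a gain from structure. To find that gain, we use the following stochastic model.

(i) *Inputs.* The $a_i$ are i.i.d. and bounded, with mean zero and covariance $\sigma_a^2I$. For the sparse and tubal models, the support of their law also contains a sphere centered at the origin.

(ii) *Noise.* The $e_i$ are i.i.d. $\mathcal N(0,\sigma_e^2I)$ with $\sigma_e>0$, independent of the inputs.

These are the input and noise assumptions of [1], strengthened by Gaussian noise and the support condition. Spherically truncated Gaussian inputs satisfy (i) for all four models.

### 3.1 Steady-state Performance

**Theorem 2** (Steady-state error). *Assume (i) and (ii). For each of the four models, every constant target $\mathcal X^\star\in\mathbb M$, every $d_4\ge1$, every $\mathcal X_0$ and every integer $p\ge1$,*

$$
\lim_{\mu\to0}\ \limsup_{i\to\infty}\ \bigg|\,\mathbb E\Big[\Big(\frac{2\|\mathcal X_i-\mathcal X^\star\|^2}{\mu\sigma_e^2}\Big)^p\Big]-N(N+2)\cdots(N+2p-2)\bigg|=0.
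$$

*In particular, the steady-state mean squared error is $\mu\sigma_e^2N/2+o(\mu)$, and the normalized error converges in distribution to $\chi^2_N$.*

The proof is in Appendix C. The theorem has three consequences.

First, truncation multiplies the steady-state error of SGD by exactly $N/D$, to leading order. This holds even for $d_4=1$.

Second, $N$ is the dimension of the model that the algorithm uses. The price of overestimating a sparsity level or rank is therefore $\mu\sigma_e^2/2$ per extra dimension. The $\chi^2_N$ quantiles give asymptotically exact confidence balls without knowledge of the true support or ranks.

Third, the update can be more accurate than the global minimizer studied in [1]. SGD has the accuracy of least squares on $n=2/(\mu\sigma_a^2)$ samples. At $\mathcal X^\star=0$, the $s$-sparse least-squares estimator on these samples has asymptotic error $\mu\sigma_e^2/2$ times the sum of the $s$ largest of $D$ independent $\chi^2_1$ variables. For $s\ll D$, this sum has mean about $2s\log(D/s)$. The update pays only $s$, because it follows its current spurious entries instead of searching for the largest ones.

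### 3.2 Tracking Ability

We now let the target move within the model.

(iii) *Drift.* The sequence $\{\mathcal X_i^\star\}$ is independent of the inputs and noise, and stays in a fixed compact set $\mathbb K\subset\mathbb M$. All elements of $\mathbb K$ have the same support (sparse), unfolding ranks (Tucker and TT), or Fourier-slice ranks (tubal). For a constant $b_0$, the increments $\mathcal D_i=\mathcal X_{i+1}^\star-\mathcal X_i^\star$ satisfy

$$
\|\mathcal D_i\|\le b_0\mu,\qquad \big\|\mathbb E[\mathcal D_i\mid\mathcal X_j^\star,\ j\le i]\big\|\le b_0\mu^2,\qquad \mathbb E\|\mathcal D_i\|^2=\omega^2 .
$$

An example is a low Tucker rank tensor whose factors undergo small isotropic random rotations. The elements of $\mathbb K$ may be singular points of $\mathbb M$.

**Theorem 3** (Tracking error). *Assume (i)–(iii). For each of the four models, every $d_4\ge1$ and every $\mathcal X_0$,*

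$$
\limsup_{i\to\infty}\bigg|\,\mathbb E\|\mathcal X_i-\mathcal X_i^\star\|^2-\frac{\mu\sigma_e^2N}{2}-\frac{\omega^2}{2\mu\sigma_a^2}\bigg|=o(\mu)\qquad\text{as }\mu\to0.
$$

The proof is in Appendix C. The two leading terms balance at $\mu=\omega/(\sigma_a\sigma_e\sqrt N)$, where their sum is $\omega\sigma_e\sqrt N/\sigma_a$. After tuning, structure thus reduces the tracking error by the factor $\sqrt{N/D}$.

**Remark 1** (Scope). Like the steady-state results of [1], Theorems 2 and 3 keep the dimensions fixed. They are not uniform as a nonzero entry or singular value of the target tends to zero. From an arbitrary initialization, our proof bounds the burn-in time in the noisy setting only by $e^{o(1/\mu)}$. We do not treat data-driven rank selection or the sparse plus low-rank update.

## 4 Conclusion

We have proved that the single-structure adaptive updates for ToM regression converge globally under the stated conditions, and that their error is set by the dimension of the model, including at its singular points. Sharp burn-in times in the presence of noise, and the sparse plus low-rank update, remain open.

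## Appendix A: Properties of the Truncations

From now on, tensors are written in plain capitals and $w=d_4$. Except in Appendix B, the constants $c,C>0$ may depend on all fixed parameters, but not on $\mu$ or on time.

Let $X=\mathcal P(Z)$ and $E=Z-X$. In every model, $X=\Pi Z$ for an orthogonal projector $\Pi$ whose range lies in $\mathbb M$. By quasi-optimality [12],

$$
\|E\|\le\sqrt3\,\operatorname{dist}(Z,\mathbb M).\tag{2}
$$

For Tucker and TT, $\Pi Z=Z\times_1P_1\times_2P_2\times_3P_3$. Here $P_k$ projects onto the leading $r_k$ left singular vectors of $Z_{(k)}$, except that TT-SVD has $P_2=I$ and computes $P_3$ from $Z\times_1P_1$. Put $Q_k=I-P_k$.

The Fourier transform splits the tubal model into an orthogonal sum of real or complex matrix models, called *blocks*. Each block is a Tucker model with two modes. Statements about unfoldings apply to it with conjugate transposes.

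A truncated SVD equals right multiplication by a projector. Projections in the other modes also act on the right of the mode-$k$ unfolding. Hence

$$
X_{(k)}=Z_{(k)}\Omega_k,\qquad \Omega_k\text{ a product of at most three orthogonal projectors}.\tag{3}
$$

For $X\in\mathbb M$, let $\sigma(X)$ be its $s$-th largest magnitude in the sparse model. Otherwise, let it be the smallest of the singular values $\sigma_{r_k}(X_{(k)})$ with $r_k<d_k$, over all blocks. Thus $X$ is regular exactly when $\sigma(X)>0$.

At a regular point, let $T$ be the orthogonal projector onto the tangent space, which has dimension $N$, and put $T^\perp=I-T$. In the sparse model, $T=\Pi$. Otherwise, the tangent space is the orthogonal sum of the range of $\Pi$ and the spaces $\{X\times_kA:A=Q_kA\}$ [14].

Fix $W\in\mathbb K$, where $\mathbb K=\{X^\star\}$ for a constant target. In the low-rank models, let $P_k^W$ project onto the column space of $W_{(k)}$, and define

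$$
\Pi^W=P_1^W\otimes P_2^W\otimes P_3^W,\qquad q(X)=\sum_k\|X\times_k(I-P_k^W)\|^2 .
$$

For $V$ in the range of $\Pi^W$, let $\varsigma(V)$ be the product of the determinants of $V_{(k)}V_{(k)}^\top$ on the ranges of the $P_k^W$. In the sparse model, $\Pi^W$ restricts to the support of $W$, $q(X)=\|X-\Pi^WX\|^2$, and $\varsigma(V)$ is the product of the squared entries on that support. In all cases:

- the range of $\Pi^W$ lies in $\mathbb M$, and $\|X-\Pi^WX\|^2\le q(X)$;
- $\varsigma$ is a polynomial of bounded degree, and $\varsigma(W)\ge c$;
- the projectors depend smoothly on $W$, because the ranks are constant on $\mathbb K$.

**Lemma 1.** *Let $X=\mathcal P(Z)$ and $E=Z-X$.*

*(a) We have $q(X)\le q(Z)$. A path in $\mathbb M$ of length at most $C\sqrt{q(X)}$ joins $X$ to $\Pi^WX$.*

*(b) For $X$ in a bounded set, $\|\Pi^WE\|\le C\|E\|\sqrt{q(X)}/\varsigma(\Pi^WX)$.*

*(c) Put $\delta=\|X-W\|$. There is a tensor $J$, determined by $X$, $\Pi$ and $W$, such that*

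$$
\|J\|\le C\delta^2,\qquad |\langle W-J,E\rangle|\le C\delta\|E\|^2 .
$$

*If $X$ is regular, then $\|T^\perp(X-W)\|\le C\delta^2$. Moreover, the tensor $J'$ of another output at distance $\delta'$ from $X$ satisfies $\|J'-J\|\le C(\delta+\delta')(\delta'+\delta\delta'/\sigma(X))$.*

*(d) Let $X^\circ$ be regular, with tangent projector $T$, and let $Z=X'+\xi$ with $X'\in\mathbb M$. Then*

$$
\|E-T^\perp\xi\|\le C(\|X'-X^\circ\|+\|\xi\|)^2/\sigma(X^\circ),
$$

*where $C$ depends only on the dimensions.*

*(e) In the low-rank models, for each $\rho>0$ some $V\in\mathbb M$ satisfies $\|V-X\|\le C\rho$ and $\sigma(V)\ge\rho$.*

*Proof.* In the sparse model, take $J=W-\Pi W$. Both $J$ and $\Pi^WE$ vanish when $X$ is nonzero on the support of $W$. A perturbation of a regular point by less than $c\sigma$ does not change the selected support. These facts give (b)–(d). Part (a) is immediate, with the path that shrinks the entries outside the support of $W$.

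Now consider the low-rank models. The inequality in (a) follows from (3). The path applies $P_k^W+\theta(I-P_k^W)$ in every mode, for $\theta\in[0,1]$.

For any tensor $V$, the identity $Q_kX_{(k)}=0$ gives

$$
A_k:=Q_kP_k^V=Q_k(V-X)_{(k)}V_{(k)}^{+},\qquad \|A_k\|\le\|V-X\|\,\|V_{(k)}^+\|_{\rm op},\tag{4}
$$

where $+$ denotes the pseudoinverse. Take $V=\Pi^WX$. If $\varsigma(V)>0$, then $P_k^V=P_k^W$ and $\|V_{(k)}^+\|_{\rm op}\le C/\varsigma(V)$. Since $E=(I-\Pi)E$ and $\|\Pi^W(I-\Pi)\|_{\rm op}\le\sum_k\|A_k\|$, we obtain (b).

Expanding each factor $P_k=I-Q_k$ of $\Pi$, and using $V\times_kQ_k=V\times_kA_k$, yields

$$
V=\Pi V+\sum_kX\times_kA_k+J,\tag{5}
$$

$$
J=\sum_k(V-X)\times_kA_k-\sum_{j<k}V\times_jA_j\times_kA_k+V\times_1A_1\times_2A_2\times_3A_3 .
$$

Here $\|V\times_jA_j\|\le\|V-X\|$ and $\|A_k\|_{\rm op}\le1$. Therefore $\|J\|\le C\|V-X\|\max_k\|A_k\|$.

We also have

$$
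\|E_{(k)}X_{(k)}^\top\|\le\|E\|^2.\tag{6}
$$

To see this, let $X+E'$ be the tensor from which $P_k$ is computed. Then $E'$ is $E$ with any earlier projections applied, so $E'_{(k)}X_{(k)}^\top=E_{(k)}X_{(k)}^\top$. Since $\Pi E=0$, this matrix is annihilated on the left by $P_k$. Since $P_k$ is a spectral projector of $(X+E')_{(k)}(X+E')_{(k)}^\top$, the matrix equals $-Q_kE'_{(k)}E_{(k)}'^\top P_k$. This proves (6).

For (c), take $V=W$ in (5) and use (6). When $X$ is regular, $X$ and the first two terms of (5) are tangent. Finally, (4) shows that the $Q_k$ of two outputs differ by at most $C\delta'/\sigma(X)$. Every term of $J$ has at least two factors among $W-X$ and the $A_k$, which gives the bound on $J'-J$.

For (d), write $\delta=\|X'-X^\circ\|+\|\xi\|$ and $\sigma=\sigma(X^\circ)$. By (2), we may assume $\delta\le c\sigma$. Apply (5) at the base point $X^\circ$, with $V=X$ and with $V=X'$. This gives $T^\perp(\xi-E)=T^\perp(X-X')=O(\delta^2/\sigma)$.

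It remains to bound $TE$. By (4), a unit tensor in the range of the projector $\Pi^\circ$ of $X^\circ$ lies within $C\delta/\sigma$ of the range of $\Pi$, which is orthogonal to $E$. A unit tangent tensor in the $k$-th summand has the form $X^\circ\times_kA$ with $\|A\|\le1/\sigma$. It lies within $C\delta/\sigma$ of $X\times_kA$, and $|\langle X\times_kA,E\rangle|\le\|E\|^2/\sigma$ by (6). Hence $TE=O(\delta^2/\sigma)$.

For (e), add to $X$ a standard Gaussian element of the range of $\Pi$, multiplied by a large constant times $\rho$. Each relevant unfolding of the core has at most as many rows as columns. With probability close to one, uniformly in $X$, each row is far enough from the span of the others to give $\sigma\ge\rho$. ∎

The next lemma supplies a subharmonic substitute for $\sigma$. It is modeled on the behavior of Wishart processes near singular matrices [15].

**Lemma 2.** *In the low-rank models there is a function $S$, positively homogeneous of degree one, with the following properties at each regular $X$. Within distance $\sigma(X)/4$ of $X$, it is smooth and $\|\nabla^jS\|\le C\sigma(X)^{1-j}$ for $j\le3$. At $X$ itself,*

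$$
c\sigma\le S\le\sigma,\qquad \Pi\nabla S=\nabla S,\qquad \|T\nabla S\|\ge c,\qquad \operatorname{tr}(T\nabla^2S)\ge0 .
$$

*Proof.* Let $\psi(x)=x^{-\beta}$, where $\beta>0$ will be chosen small. Define

$$
F(Z)=\sum_{k:\,r_k<d_k}\ \sum_{l\le r_k}\psi\big(\sigma_l(Z_{(k)})\big),\qquad S=F^{-1/\beta},
$$

summing also over blocks in the tubal model. Then $\sigma^{-\beta}\le F\le C\sigma^{-\beta}$.

Near $X$, each summand of $F$ is a trace function of the Hermitian dilation of an unfolding, with $\psi$ cut off smoothly below $2\sigma/3$. The divided-difference formula gives the derivative bounds. The gradient of each summand is $X\times_kA$ with $A=P_kA$, so it lies in the range of $\Pi$.

Let $u$ be a left singular vector for the singular value $\sigma$, in mode $k$. The unit tangent direction $X\times_kuu^\top/\sigma$ increases the Gram matrix of every unfolding in the semidefinite order, and increases that singular value at unit speed. Hence $\|T\nabla F\|\ge\beta\sigma^{-\beta-1}$.

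Consider one real unfolding, with nonzero singular values $\lambda_1,\dots,\lambda_r$. In its singular bases, the Hessian of its summand has the following eigenvalues (see [16]):

- $\psi''(\lambda_l)$ on the entry $(l,l)$;
- two eigenvalues with sum $2\dfrac{\lambda_l\psi'(\lambda_l)-\lambda_j\psi'(\lambda_j)}{\lambda_l^2-\lambda_j^2}$ on the entries $(l,j),(j,l)$ with $l<j\le r$;
- $\psi'(\lambda_l)/\lambda_l<0$ on each of $(l,j),(j,l)$ with $l\le r<j$;
- zero on the remaining entries.

For complex matrices, the off-diagonal multiplicities double, and the imaginary part of $(l,l)$ has eigenvalue $\psi'(\lambda_l)/\lambda_l$.

The tangent space contains all matrices supported on the first $r$ columns, and these include at least one row $j>r$. The Hessian is negative semidefinite on the other columns. Moreover, $\psi''(x)+\psi'(x)/x=\beta^2x^{-\beta-2}$, and each pair sum is at most $\beta^2\sigma^{-\beta-2}$ by the mean value theorem. Thus $\operatorname{tr}(T\nabla^2F)\le C\beta^2\sigma^{-\beta-2}$, with $C$ independent of $\beta$. Consequently,

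$$
\operatorname{tr}(T\nabla^2S)=\beta^{-1}F^{-1/\beta-2}\Big[(1+\beta^{-1})\|T\nabla F\|^2-F\operatorname{tr}(T\nabla^2F)\Big]\ge0
$$

for small $\beta$. ∎

## Appendix B: Proof of Theorem 1

The following lemma adapts the classical excitation argument [6] to allow interleaved projections.

**Lemma 3.** *Let $0\preceq R_j\preceq bI$ and $\sum_{j<L}R_j\succeq\alpha LI$. Suppose that linear maps $\mathcal A_j$ satisfy, for all $Y$,*

$$
\|Y\|^2-\|\mathcal A_jY\|^2\ge\max\big\{\mu\|YR_j^{1/2}\|^2,\ \kappa^{-1}\|\mathcal A_jY-Y\|^2\big\}.\tag{7}
$$

*Then $\|\mathcal A_{L-1}\cdots\mathcal A_0\|_{\rm op}^2\le1-\mu\alpha L/(2+2\kappa\mu bL^2)$. If $\mu b\le1$, the map $Y\mapsto Y(I-\mu R_j)$ followed by at most three orthogonal projections satisfies (7) with $\kappa=4$.*

*Proof.* Let $Y_{j+1}=\mathcal A_jY_j$ and $\ell=\|Y_0\|^2-\|Y_L\|^2$. By (7), $\|Y_j-Y_0\|^2\le\kappa L\ell$. Hence

$$
\mu\alpha L\|Y_0\|^2\le\mu\sum_{j<L}\|Y_0R_j^{1/2}\|^2\le2\ell+2\kappa\mu bL^2\ell .
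$$

For the last claim, multiplication by $I-\mu R_j$ lowers the squared norm by at least $\mu\|YR_j^{1/2}\|^2\ge\|\mu YR_j\|^2$. Each projection lowers it by exactly the squared displacement. ∎

In particular, a product of $n$ consecutive maps of this last kind has norm at most $2e^{-\gamma n}$.

Let $\Delta_t=X_t-X^\star$, and let $Z_t$ be the argument of $\mathcal P$ in (1). Then

$$
Z_t-X^\star=\Delta_t(I-\mu R_t)+\mu G_t .
$$

Once the trajectory is fixed, all its projectors are fixed linear maps. We control three quantities in turn.

**Step 1: the response modes.** For $k=1,2$, let $Y_t^k=\Delta_t\times_k(I-P_k^{X^\star})$. This operation annihilates $X^\star$ and commutes with multiplication by $R_t$. By (3), $Y^k_{t+1}$ is obtained from $Y_t^k(I-\mu R_t)$ by at most three projections, up to an error of norm $\mu g$. Therefore

$$
\|Y_t^k\|\le Ce^{-\gamma t}\|\Delta_0\|+C\mu\gamma^{-1}g .
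$$

**Step 2: the range of the target.** Let $Q^\star$ project $\mathbb R^{d_1d_2}$ onto the orthogonal complement of the range of $X^\star$, and put $Y_t^3=Q^\star\Delta_t$. By the Eckart–Young theorem,

$$
\|X_{t+1}-Z_tP_3\|\le\|Z_t\times_1Q_1\|+\|Z_t\times_2Q_2\|\le\|Y_t^1\|+\|Y_t^2\|+2\mu g .
$$

So $Y_{t+1}^3$ equals $Y_t^3(I-\mu R_t)P_3$, up to an error of norm $\|Y_t^1\|+\|Y_t^2\|+3\mu g$. This gives

$$
\|Y_t^3\|\le C(1+t)e^{-\gamma t}\|\Delta_0\|+C\mu\gamma^{-2}g .
$$

**Step 3: the full error.** Every matrix whose range lies in that of $X^\star$ has all three unfolding ranks at most those of $X^\star$. Hence $(I-Q^\star)Z_t\in\mathbb M$, and (2) gives $\|Z_t-X_{t+1}\|\le\sqrt3(\|Y_t^3\|+\mu g)$. Thus $\Delta_{t+1}$ equals $\Delta_t(I-\mu R_t)$, up to an error of norm $C(\|Y_t^3\|+\mu g)$. One more application of Lemma 3 proves the theorem. ∎

## Appendix C: Proofs of Theorems 2 and 3

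A constant target satisfies (iii), so we treat both theorems together. Rescale so that $\sigma_a=\sigma_e=1$. Write

$$
X_{t+1}=\mathcal P(X_t+\xi_t)=X_t+\xi_t-E_t,\qquad \Delta_t=X_t-X_t^\star .
$$

Let $\mathcal F_t$ be generated by the samples before time $t$ and the entire target path. By (2), $\|E_t\|\le\sqrt3\|\xi_t\|$ for $t\ge1$.

We write $Y_t=O_*(h(\mu))$ if, for each $p$, we have $\limsup_t(\mathbb E\|Y_t\|^p)^{1/p}\le C_ph(\mu)$ for all small $\mu$.

### C.1 Local Controllability

Call a time $t$ *$K$-calm* if $\|X_t\|\le K$ and $\|y_j-X_ta_j\|\le K$ for $t-w<j<t$. The next lemma shows that noise can steer the iterate to any nearby point of the model, singular or not. We call the event that it describes a *hop*.

**Lemma 4.** *Given $K$ and $\varrho$, there are $n_0$ and $p_0>0$ with the following property for all small $\mu$. Let $t$ be $K$-calm, and let $V\in\mathbb M$ be $\mathcal F_t$-measurable with $\|V-X_t\|\le\varrho\mu$. Then, with conditional probability at least $p_0$, at time $t'=t+n_0$,*

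$$
\|X_{t'}-V\|\le\mu,\qquad \|y_j-X_{t'}a_j\|\le1\quad\text{for }t'-w<j<t'.
$$

*Proof.* Given the past and $a_j$, the residual $y_j-X_ja_j$ is Gaussian with identity covariance and bounded mean. We may therefore prescribe boundedly many residuals, each within a fixed tolerance $\epsilon$ of a bounded value, at a constant cost in probability.

First prescribe $w$ residuals near zero. This moves the iterate by $O(\mu)$. Next define a *pulse*: one residual near $wz$, at an input $a$, followed by $w-1$ residuals near zero. A pulse performs $w$ repetitions of

$$
X\leftarrow\mathcal P\big(X+\mu za^\top+O(\epsilon\mu)\big).
$$

It suffices to approach $V$ within $\mu/2$ by boundedly many pulses with bounded $z$. We then pad with zero pulses, and choose $\epsilon$ last.

*Tucker and TT models.* Take $\mu z=\nu(V-X)a$, where $X$ is the iterate at the start of the pulse and $\nu$ is a small constant. Require each successive group of $d_3$ pulse inputs to satisfy $\sum aa^\top\succeq cI$. This has positive probability by (i).

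In each of the three steps of Appendix B, the homogeneous recursion over one pulse is now

$$
Y_{j+1}=Y_j+H+\delta_j,\qquad H=-\nu Y_0aa^\top,\qquad 0\le j<w .
$$

Here $\delta_j$ is the displacement caused by at most three projections, so $\|Y_{j+1}\|^2\le\|Y_j+H\|^2-\|\delta_j\|^2/3$. Substituting $Y_j=Y_0+jH+\sum_{l<j}\delta_l$ gives

$$
\|Y_0\|^2-\|Y_w\|^2\ge2w\nu\|Y_0a\|^2-C\|H\|^2+\tfrac16\sum_j\|\delta_j\|^2 .
$$

Since $\|H\|^2\le C\nu^2\|Y_0a\|^2$, condition (7) holds for small $\nu$, with $\nu$ in place of $\mu$. Appendix B therefore applies with target $V$. After $j$ pulses, the distance to $V$ is at most $C\mu((1+j)^2e^{-cj}+\epsilon)$. This also keeps $z$ bounded.

*Sparse and tubal models.* Measure tensors in units of $\mu$, and regard the sparse model as a single block. By the support condition, a pulse can approximate any bounded multiple of an *atom*. An atom is a coordinate tensor in the sparse model, and a real or imaginary coordinate of one block in the tubal model. The atoms form an orthonormal basis.

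While $\|V-X\|\ge1/2$, work in the block with the largest error. The other blocks move by $O(\epsilon)$. Fix a small $\eta>0$.

If $\sigma(X)\le\eta$ in this block, then $X$ is within $\eta$ of a point to which any atom can be added without leaving $\mathbb M$. By (2), a pulse of total size $\theta$ along an atom $H$ moves $X$ by $\theta H+O(\eta+\epsilon)$. Choose the atom best aligned with $V-X$. For small $\eta$, this lowers $\|V-X\|^2$ by a fixed amount.

If $\sigma(X)>\eta$, then

$$
\|T(V-X)\|\ge\tfrac12\min\{\eta,\|V-X\|\}.
$$

In the sparse model, either the support of $V$ lies in that of $X$, or $V$ vanishes at an entry of that support. For matrices, write $V=\left(\begin{smallmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{smallmatrix}\right)$ in the singular bases of $X$. If $\|T(V-X)\|\le\eta/2$, then $V_{22}=V_{21}V_{11}^{-1}V_{12}$ has norm at most $\|T(V-X)\|$. This proves the inequality.

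By Lemma 1(d), the pulse moves $X$ by $\theta TH+O(\theta^2/\eta+\epsilon)$. A small $\theta$, along the atom best aligned with $T(V-X)$, again lowers $\|V-X\|^2$ by a fixed amount. ∎

### C.2 Concentration around the Target

**Proposition 1.** $\Delta_t=O_*(\sqrt\mu)$.

The proof compares the costs of entering and leaving a neighborhood of the target, in the manner of Freidlin and Wentzell [17].

**Step 1: boundedness.** We have $X_{t+1}=\Pi_t(X_t(I-\mu R_t)+\mu H_t)$, where $\Pi_t$ is an orthogonal projector and $\|H_t\|\le C(1+\sum_{k<w}\|e_{t-k}\|)$. The homogeneous recursion never expands. By Lemma 3, it contracts by $1-c\mu$ over any group of $d_3$ inputs with $\sum aa^\top\succeq cI$.

Chernoff bounds give the following, except with probability $Ce^{-cj/\mu}$. Over the last $j/\mu$ steps, the recursion contracts by $e^{-cj}$, and $\mu\sum\|H_l\|\le Cj$. Summing over $j\ge1$ shows that $X_t=O_*(1)$, and that

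$$
\limsup_t\mathbb P(\|X_t\|>M)\le Ce^{-c/\mu}
$$

for a constant $M$. We take $M\ge1+\sup_{W\in\mathbb K}\|W\|$. It follows that $\xi_t$ and $E_t$ are $O_*(\mu)$. The samples in $\xi_t$ are independent of $\mathcal F_{t-w}$, so

$$
\mathbb E[\xi_t\mid\mathcal F_{t-w}]=-\mu\Delta_{t-w}+O_*(\mu^2).\tag{8}
$$

**Step 2: a moment inequality.** Let $q_t=q(X_t)$ with $W=X_t^\star$. Let $\Lambda_t$ be either $\Pi^W$ or the natural linear map with $\|\Lambda_tX\|^2=q(X)$, and put $U_t=\Lambda_t\Delta_t$.

Expand $\|U_t+\Lambda_t\xi_t\|^{2p}$ to first order, replace the coefficient of $\xi_t$ by its value at time $t-w$, and apply (8). All remainders are bounded by $O_*(\mu^2)(\|U_t\|+\mu)^{2p-2}$. Young's inequality gives, for large $t$,

$$
\mathbb E\|U_t+\Lambda_t\xi_t\|^{2p}\le(1-\mu)\mathbb E\|U_t\|^{2p}+C_p\mu^{p+1}.\tag{9}
$$

By (iii) and the smooth dependence on $W$, moving the target to $X_{t+1}^\star$ contributes a remainder of the same form. It adds at most $\frac\mu4\mathbb E\|U_t\|^{2p}+C_p\mu^{p+1}$. Since truncation does not increase $q$, we conclude that $q_t=O_*(\mu)$.

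**Step 3: the mean trajectory.** Call $t$ *tame* if $\|X_t\|\le2M$ and $\|e_j\|\le\mu^{-1/2}$ for $t-w<j<t$. Fix $h,\epsilon>0$, and suppose that the target stays within $\epsilon$ of a point $W\in\mathbb K$ for $h/\mu$ steps after a tame time $t$. Put

$$
\eta_j=\xi_j-\mu(W-X_j)=\mu G_j+\mu(W-X_j)(R_j-I)+O(\mu\epsilon).
$$

Except with conditional probability $Ce^{-c(h,\epsilon)/\mu}$, the following hold on this interval:

- $\mu\sum\|e_j\|^2\le C$;
- all partial sums of $\mu G_j$ and $\mu(R_j-I)$ have norm at most $\epsilon$.

On this event, the trajectory has bounded length and $\sum\|\xi_j\|^2\le C\mu$. Summation by parts shows that the partial sums of $\eta_j$ are $O(\epsilon)$, also when weighted by bounded sequences of bounded variation.

Lemma 1(a) gives $q(X_{j+1})\le(1-2\mu)q(X_j)+\langle\nabla q(X_j),\eta_j\rangle+C\|\xi_j\|^2$. Hence, for $m\le h/\mu$ and small $\mu$,

$$
q(X_{t+m})\le e^{-2\mu m}q(X_t)+C\epsilon.\tag{10}
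$$

Put $V_j=\Pi^WX_j$, so that $V_{j+1}-W=(1-\mu)(V_j-W)+\Pi^W(\eta_j-E_j)$. As long as $\varsigma(V_j)\ge\delta$, Lemma 1(b) yields

$$
\|V_{t+m}-W-(1-\mu)^m(V_t-W)\|\le C\epsilon+C\delta^{-1}\sqrt{q(X_t)+\epsilon}.\tag{11}
$$

Here $C$ depends on $h$, but not on $\epsilon$ or $\delta$. Each step has size $O(\sqrt\mu)$. So, by induction, the condition $\varsigma(V_j)\ge\delta$ holds whenever $\varsigma\ge2\delta$ along the reference segment and the right side of (11) is small enough.

**Step 4: staying near the target.** Choose $\delta_0$ so that $\varsigma$ is bounded below within distance $2\delta_0$ of each $W\in\mathbb K$. Then choose $\delta_1$ sufficiently small. Let $\mathcal U_t$ be the event that $t$ is tame, $\|\Pi^{X_t^\star}\Delta_t\|\le\delta_0$ and $q_t\le\delta_1$.

Apply (10) and (11) with $h=2$ and small $\epsilon$. By Azuma's inequality, the target moves by more than $\epsilon$ only with probability $Ce^{-c/\mu}$. We obtain a constant $c_0>0$ such that

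$$
\mathbb P(\mathcal U_t\cap\mathcal U_{t+m}^c)\le Ce^{-c_0/\mu}\qquad\text{for }1/\mu\le m\le2/\mu.
$$

By iteration, the same bound holds for $1/\mu\le m\le h/\mu$ and any fixed $h$, with $C$ depending on $h$.

**Step 5: reaching the target.** Call $t$ *good* if it is tame, $\|X_t\|\le M$, $q_t\le\sqrt\mu$, and the target stays within $\mu^{1/3}$ of $W=X_t^\star$ for $\mu^{-1.1}$ steps. By Steps 1–2 and Azuma's inequality, for large $t$ the probability of not being good is $O(\mu^p)$ for every $p$.

From a good time, we guide the iterate along the segment

$$
V(\theta)=W+\theta(\Pi^WX_t-W)\in\mathbb M,
$$

as $\theta$ decreases from $1$ to $0$. The function $\varsigma(V(\theta))$ is a polynomial of bounded degree, and is at least $c$ at $\theta=0$. Remez's inequality states that a polynomial of degree $m$ on $[0,1]$ is bounded by $(4/|A|)^m$ times its supremum on any subset $A$ of positive measure. Consequently,

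$$
\Theta=[0,\delta]\cup\{\theta\in[0,1]:\varsigma(V(\theta))\le2\delta\}
$$

consists of boundedly many intervals, whose total length tends to zero uniformly as $\delta\to0$.

On the complementary intervals, let the algorithm run freely. By (10) and (11), it follows the segment to any fixed accuracy, with probability tending to one. At the start and after each free stretch, take $w$ more steps. With probability at least $1/2$, this gives a $K$-calm time, where $K$ depends only on $M$ and the fixed parameters.

Then use hops of length $\mu$ to join the segment along the path of Lemma 1(a), and to cross the next interval of $\Theta$. By Lemma 4, following a path of length $\ell$ has probability at least $e^{-C(1+\ell/\mu)}$ and takes $O(1+\ell/\mu)$ steps.

Choose $\delta$, and then the accuracy of the free stretches, so that the total length covered by hops is sufficiently small. After arrival, Steps 3–4 keep the iterate near the target. Thus, for some $n=O(1/\mu)$ with $n\ge1/\mu$,

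$$
\mathbb P(\mathcal U_{t+n}\mid\mathcal F_t)\ge e^{-c_0/(2\mu)}\qquad\text{at every good time }t.
$$

**Step 6: conclusion.** Put $u_t=\mathbb P(\mathcal U_t^c)$. Steps 4 and 5 give

$$
u_{t+n}\le u_t-e^{-c_0/(2\mu)}\big(u_t-\mathbb P(t\text{ is not good})\big)+Ce^{-c_0/\mu}.
$$

Hence $\limsup_tu_t=O(\mu^p)$ for every $p$. Lemma 1(b) and Step 2 now show that $\Pi^{X_t^\star}E_t=O_*(\mu^{3/2})$.

Use (9) with $\Lambda_t=\Pi^{X_t^\star}$. By Young's inequality, truncation adds at most another $\frac\mu4\mathbb E\|U_t\|^{2p}+C_p\mu^{p+1}$. Therefore $U_t=O_*(\sqrt\mu)$. Since $\|\Delta_t\|^2\le\|U_t\|^2+q_t$, the proposition follows. ∎

### C.3 Time Spent near Singular Points

We first record a second-order expansion that accounts for the overlap of the windows. Let $u=t-w$, and let $X_u$ be regular, with tangent projector $T$. For a smooth function $\phi$, put

$$
B=\nabla^2\phi(X_u),\qquad \Xi=\sum_{j=u}^{t-1}\xi_j,\qquad \delta=\sum_{j=u}^t\|\xi_j\|.
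$$

Expand $\phi(X_t+\xi_t)$ around both $X_t$ and $X_{t+1}$, and apply Lemma 1(d). This gives

$$
\begin{aligned}
\phi(X_{t+1})-\phi(X_t)={}&\langle\nabla\phi(X_u),\xi_t\rangle-\langle\nabla\phi(X_{t+1}),E_t\rangle\\
&+\langle BT\Xi,\xi_t\rangle+\tfrac12\langle B\xi_t,\xi_t\rangle-\tfrac12\langle BT^\perp\xi_t,T^\perp\xi_t\rangle\\
&+O\big(\delta^3(\|B\|/\sigma(X_u)+\sup\|\nabla^3\phi\|)\big),
\end{aligned}\tag{12}
$$

where the supremum is over distance $C\delta$ from $X_u$.

For $u\le j\le t$, the tensors $G_j$ and $G_t$ share $w-(t-j)$ samples. Hence $\mathbb E[G_j\otimes G_t\mid\mathcal F_u]=w^{-2}(w-t+j)I$. When each $\xi_j$ is replaced by $\mu G_j$, the second line of (12) has conditional mean

$$
\mu^2\Big(\frac{w-1}{2w}+\frac1{2w}\Big)\operatorname{tr}(TB)=\frac{\mu^2}2\operatorname{tr}(TB).\tag{13}
$$

**Proposition 2.** *For every fixed $\varrho$,*

$$
\lim_{\mu\to0}\ \limsup_{t\to\infty}\ \mu\sum_{j=t}^{t+\lceil1/\mu\rceil}\mathbb P\big(\sigma(X_j)\le\varrho\mu\big)=0 .
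$$

The proof shows that a visit near the singular set starts, with fixed probability, an excursion of arbitrarily large expected length. It uses the Lyapunov method for passage times [18].

**Step 1: starting an excursion.** We will choose constants $\varrho\ll\varrho_1\ll\varrho_2$. Consider a $K$-calm time with $\sigma(X_t)\le\varrho\mu$ and $\|\Delta_t\|\le\mu^{1/3}$. In the low-rank models, put $S_j=S(X_j/\mu)$. In the sparse model, select an entry of magnitude at most $\varrho\mu$ among the $s$ retained entries, and let $S_j$ be its magnitude divided by $\mu$.

By Lemmas 1(e) and 4, a hop reaches $\varrho_2\le S\le C\varrho_2$ with probability at least $p_0$, in $n_0$ steps. In the sparse model, the hop simply enlarges the selected entry. At the end of the hop, the preceding $w-1$ noise vectors have norm at most $2$. Restart the clock there, and let $\tau$ be the first $j\ge1$ such that

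$$
S_j\le\varrho_1\qquad\text{or}\qquad\|e_{j-1}\|>S_{j-1}^{1/4}.
$$

**Step 2: drift during an excursion.** Fix a horizon $n$. Consider the auxiliary process that replaces $e_j$ by zero whenever $\|e_j\|>S_j^{1/4}$. It agrees with the true process before $\tau$. For large $\varrho_1$, its steps up to time $(\tau\wedge n)+w$ have size $O(S_j^{1/4})$ in units of $\mu$.

The modified noise is conditionally centered and isotropic, with variance $1-O(e^{-c\sqrt{S_j}})$. Since $n$ is fixed and $\Delta_j=O(\mu^{1/3})$, the rest of $\xi_j/\mu$ tends to zero uniformly as $\mu\to0$.

Apply (12) and (13), in units of $\mu$, to $S^{3/2}$ and $S^2$. By Lemma 2, the term containing $E_t$ vanishes, and

$$
\operatorname{tr}(T\nabla^2S^{3/2})\ge cS^{-1/2},\qquad |\operatorname{tr}(T\nabla^2S^2)|\le C .
$$

The remainders are $O(S^{-3/4})$ and $O(S^{-1/4})$, respectively. In the sparse model, the selected entry is never discarded during these steps, so the same estimates follow from the expansion in that coordinate alone.

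Let $\Phi_j=S_j^{3/2}-\epsilon S_j^2$, with $0<\epsilon<1$. For large $\varrho_1$ and small $\mu$, we obtain

$$
\mathbb E[\Phi_{u+w+1}-\Phi_{u+w}\mid\mathcal F_u]\ge cS_u^{-1/2}-C\epsilon\qquad\text{on }\{u<\tau\wedge n\}.\tag{14}
$$

**Step 3: length of an excursion.** Sum (14) over $u$, and bound $\Phi_{(\tau\wedge n)+w}$ in three cases.

- If the excursion stops at a low level, this value is at most $C\varrho_1^{3/2}$.
- If $\tau>n$, it is at most $\sup_{x\ge0}(x^{3/2}-\epsilon x^2)\le\epsilon^{-3}$.
- A stop caused by $e_u$ contributes at most $CS_u^{3/2}e^{-c\sqrt{S_u}}$ in conditional expectation. For large $\varrho_1$, the positive term in (14) absorbs this.

Now choose $\varrho_2$ so that $\Phi_w\ge C\varrho_1^{3/2}+1$ for all small $\epsilon$. Then

$$
1\le C\epsilon\,\mathbb E[\tau\wedge n]+\epsilon^{-3}\mathbb P(\tau>n)\le(C\epsilon+\epsilon^{-3}/n)\,\mathbb E[\tau\wedge n].
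$$

With $n=\lceil\epsilon^{-4}\rceil$, this gives $\mathbb E[\tau\wedge n]\ge c/\epsilon$. The constants $p_0$ and $n_0$ do not depend on $\epsilon$.

**Step 4: counting.** Before $\tau$, we have $\sigma>\varrho\mu$. In the sparse model, this holds for the magnitude of the selected entry. Two excursions, associated with the same entry in the sparse case, can therefore overlap only if their initiating visits are less than $n_0$ steps apart. So each instant belongs to at most $Dn_0$ excursions.

Compare the expected total length of the excursions with the length of the time interval. For small $\mu$, the expected fraction of times of the kind considered in Step 1 is at most $CDn_0\epsilon/p_0$. By Proposition 1, the probability that a time is not $K$-calm, or has $\|\Delta_t\|>\mu^{1/3}$, is arbitrarily small for large $K$ and small $\mu$. Let $\mu\to0$, then $\epsilon\to0$, and then $K\to\infty$. ∎

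### C.4 Moments of the Error

Fix $p\ge1$, and put $m_p(t)=\mathbb E\|\Delta_t\|^{2p}$. For a given $t$, let $W=X_t^\star$, $u=t-w$ and $\phi(X)=\|X-W\|^{2p}$. By Proposition 1,

$$
\xi_j=\mu G_j+O_*(\mu^{3/2}),\qquad \nabla^l\phi=O_*(\mu^{p-l/2})
$$

near the trajectory. We evaluate the terms of (12), using the $\mathcal F_u$-measurable event $\mathcal R=\{\sigma(X_u)>\varrho\mu\}$.

**Step 1: the linear term.** By (8),

$$
\mathbb E\langle\nabla\phi(X_u),\xi_t\rangle=-2p\mu\,m_p(t)+O(\mu^{p+3/2}).
$$

**Step 2: the truncation term.** Since $\langle X_{t+1},E_t\rangle=0$,

$$
-\langle\nabla\phi(X_{t+1}),E_t\rangle=2p\|X_{t+1}-W\|^{2p-2}\langle W,E_t\rangle .
$$

By Lemma 1(c), this is always $O_*(\mu^{p+1})$. On $\mathcal R$, parts (c) and (d) of that lemma give

$$
\langle W,E_t\rangle=\mu\langle J_u,T^\perp G_t\rangle+O_*(\mu^2/\varrho+\mu^{5/2}),
$$

where $J_u$ is the tensor of Lemma 1(c) at $X_u$. The first term has conditional mean zero given $\mathcal F_u$. The factor $\|X_{t+1}-W\|^{2p-2}$ can be replaced by its value at time $u$, at a total cost of $O_*(\mu^{p+3/2})$.

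**Step 3: the quadratic terms.** On $\mathcal R$, Lemma 1(c) gives $T^\perp(X_u-W)=O_*(\mu)$. Therefore

$$
\operatorname{tr}(TB)=2p(N+2p-2)\|X_u-W\|^{2p-2}+O_*(\mu^{p}).
$$

The remainder in (12) is $O_*(\mu^{p+1}/\varrho+\mu^{p+3/2})$. Outside $\mathcal R$, a first-order expansion and Step 2 bound everything except the linear term by $O_*(\mu^{p+1})$.

**Step 4: conclusion.** Combining these estimates with (13) and the Cauchy–Schwarz inequality, we obtain for large $t$

$$
\mathbb E\phi(X_{t+1})=(1-2p\mu)m_p(t)+p(N+2p-2)\mu^2m_{p-1}(t)+\mu^{p+1}\varepsilon_t,\tag{15}
$$

$$
|\varepsilon_t|\le C_p\Big(\varrho^{-1}+\sqrt\mu+\mathbb P\big(\sigma(X_{t-w})\le\varrho\mu\big)^{1/2}\Big).
$$

Apply Proposition 2, and then let $\varrho\to\infty$. The averages of $|\varepsilon_t|$ over intervals of length $1/\mu$ tend to zero as $\mu\to0$, uniformly over large times.

For a constant target, the left side of (15) is $m_p(t+1)$. Iterating the recursion and inducting on $p$ from $m_0=1$ gives

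$$
\limsup_{t\to\infty}\Big|m_p(t)-(\mu/2)^p\prod_{j=0}^{p-1}(N+2j)\Big|=o(\mu^p).
$$

These are the moments of $(\mu/2)\chi^2_N$, and they determine that law. This proves Theorem 2.

For a drifting target, take $p=1$. The iterate $X_{t+1}$ depends on the target path only up to time $t$. So (iii) and Proposition 1 give $m_1(t+1)=\mathbb E\phi(X_{t+1})+\omega^2+O(\mu^{5/2})$. By (15),

$$
m_1(t+1)=(1-2\mu)m_1(t)+\mu^2N+\omega^2+\mu^2\varepsilon_t+O(\mu^{5/2}).
$$

Iterating and restoring $\sigma_a$ and $\sigma_e$ proves Theorem 3. ∎
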